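# A Convex-Hull Reformulation of Integer Bilevel Programs using Modular Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract** The known decision diagram reformulations of integer bilevel programs are mixed-integer programs, and with $n$ variables and $m$ constraints their size can be $n^{\Omega(m)}$. We show that every bounded pure-integer bilevel linear program with integer data has an exact single-level reformulation as a *linear* program of size $nK^{m_F}(m\Delta)^{O(m^2)}$, which projects onto the convex hull of the optimistic bilevel-feasible set. Here $m_F$ is the number of follower constraints, $\Delta\ge2$ bounds the constraint coefficients, and $K$ is the largest number of distinct follower costs among variables that share a column. For fixed $m$, $\Delta$ and $K$, the size is linear in $n$, whatever the right-hand sides and variable bounds. The construction intersects decision diagrams that track the constraints modulo a few integers. With a larger exponent of $m\Delta$, it extends to the pessimistic setting with linking constraints. We also prove, without complexity assumptions, that the exponents of $K$ and $\Delta$ in the optimistic bound are optimal up to constant factors among convex-hull reformulations.

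**Keywords** Bilevel Optimization · Integer Programming · Decision Diagrams · Extended Formulations

**Mathematics Subject Classification (2020)** 90C10 · 91A65 · 90C57 · 90C35

## 1 Introduction

In a bilevel program, a leader commits to a decision and a follower answers with an optimal solution of a problem that depends on this decision. If the follower solves a linear program, duality turns its optimality into explicit constraints. If the follower's variables are integer, some other description of optimality is needed.

Vásquez, Lozano and van Hoeve [20] obtain one from a decision diagram that encodes all pairs of decisions satisfying the follower's constraints. Their main result [20, Propositions 2–4] dualizes a shortest-path problem on this diagram and gives an exact single-level mixed-integer program with big-$M$ constraints. It has three limitations. The model comes with no guarantee on its linear relaxation. The diagram can have $n^{\Omega(m)}$ nodes even when all coefficients are $0$ or $\pm1$. In the pessimistic setting, the model is only a relaxation once the leader's constraints involve the follower's variables.

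We address all three for programs with few constraints and small constraint coefficients. Our diagrams record constraint activities modulo an integer, so their width is bounded independently of the number of variables. Each diagram is only a relaxation, but a suitable family of them, together with the original linear constraints, is exact.

**Contributions** We consider pure-integer programs with integer data and finite variable bounds. The bounds do not count as constraints.

1. We construct a linear program of size $nK^{m_F}(m\Delta)^{O(m^2)}$ that projects onto the convex hull of the optimistic bilevel-feasible set (Theorem 1). If the follower's costs are also bounded by $\Delta$, the size is $n(m\Delta)^{O(m^2)}$. The main step is a description of this size for the integer hull of an ordinary bounded integer program (Proposition 2).
2. We give an exact counterpart for the pessimistic setting with linking constraints. The exponent of $m\Delta$ becomes $O((r+1)^2m^2)$, where $r$ leader constraints involve the follower, and $K$ now counts pairs of follower and leader costs (Theorem 2).
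3. We show that convex-hull reformulations of size polynomial in $n$ need a factor $K^{\Omega(m_F)}$ and a factor $\Delta^{\Omega(m^2)}$ (Theorem 3).

The bound is an improvement in size when $m$, $\Delta$ and $K$ are small relative to $n$ or to the variable ranges. With many constraints, the model of [20] can be much smaller than ours. We report no computational experiments.

Three lines of work are closely related. The first concerns network reformulations. Lozano, Bergman and Cire treat blocking constraints in [17]. In [18] they introduce value networks, whose flows describe the convex hull of the graph of the follower's value function. Vásquez, Lozano and van Hoeve [21] turn these networks into cutting planes. To our knowledge, this hull is the strongest polyhedral guarantee available for such reformulations. It is a linear image of the hull that we describe when there are no leader constraints. Proposition 4 gives instances on which the networks of [18] or the diagrams of [20] have $n^{\Omega(m)}$ nodes, while our size is linear in $n$.

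The second line concerns modular relaxations, which go back to Gomory [11]. Bell and Shapiro [2] close the Lagrangian duality gap by enlarging the underlying group. Cslovjecsek et al. [6], Eisenbrand and Rothvoss [8] and Ligthart [16] show that integer programs behave convexly along residue classes of right-hand sides. The insight that some modulus independent of $n$ suffices belongs to this work. However, a modulus valid for all matrices must be exponential in $\Delta$ (Section 3.3). We let the modulus depend on the inequality to be proved, which reduces it to $(m\Delta)^{O(m)}$. Linking several diagrams through common variables is a standard device [3].

The third line concerns parametric integer programming. Our boxes of optimal responses adapt test sets [12] and standard pairs [13] to bounded variables. Related tools are applied to bilevel programs in [15,19]. Chen, Mao and Zhang [5] solve bounded integer programs with dependence $\Delta^{O(m)}$ on the coefficients. Simulating a follower algorithm by a circuit gives a mixed-integer reformulation, but no convex hull, and Theorem 3 shows that this dependence is impossible for the hull.

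**Organization** Section 2 fixes notation and states the results that we cite. Section 3 develops modular decision diagrams. Section 4 constructs the reformulation, and Section 5 extends it to the pessimistic setting. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Definitions and Tools

### 2.1 The Bilevel Problem

A *box* is a product of nonempty finite intervals of integers. Given boxes $X\subset\mathbb Z^{n_L}$ and $Y\subset\mathbb Z^{n_F}$, we consider

$$
\min\{c_L^\top x+c_F^\top y:\ x\in X,\ Ax+By\le a,\ y\in R(x)\}, \tag{1}
$$

where

$$
R(x)=\operatorname{argmin}\{d^\top y:\ y\in Y,\ Cx+Dy\le b\}.
$$

All data are integer. We write $\phi(x)$ for the follower's optimal value and $\mathcal F$ for the feasible set of (1), called the *bilevel-feasible set*. Problem (1) is optimistic, since the leader chooses among the follower's optimal responses.

The leader has $m_L\ge0$ constraints and the follower has $m_F\ge1$. Put $n=n_L+n_F$ and $m=m_L+m_F$. The integer $\Delta\ge2$ bounds the absolute entries of $A,B,C,D$. With $D_j$ denoting column $j$ of $D$, let

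$$
K=\max_v\,\bigl|\{d_j:\ D_j=v\}\bigr|.
$$

Thus $K\le\min\{n_F,\,2\|d\|_\infty+1\}$. The objectives, right-hand sides and variable bounds may have any magnitude.

A *convex-hull reformulation* is a system of linear constraints in continuous variables whose projection onto $(x,y)$ is $\operatorname{conv}\mathcal F$. Its *size* is the total number of variables, constraints and nonzero coefficients. Minimizing the leader's objective over such a system gives the optimal value of (1). The lexicographically smallest optimal $(x,y)$ is a vertex of $\operatorname{conv}\mathcal F$ and hence solves (1).

### 2.2 Results from the Literature

Write $G(\mu)=(2\mu\Delta+1)^\mu$. In the first two facts, $E$ is an integer matrix with $\mu$ rows and entries of absolute value at most $\Delta$. A nonzero integer vector $g$ is *short* if $Eg=0$ and $\|g\|_1\le G(\mu)$.

**Fact 1** ([7]) *Every integer vector $g$ with $Eg=0$ is a sum of short vectors, each lying coordinatewise between $0$ and $g$.*

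In particular, a finite list of integer vectors in $[-\Delta,\Delta]^\mu$ that sums to zero can be partitioned into zero-sum parts with at most $G(\mu)$ members each.

**Fact 2** ([9]) *Suppose that $\min\{c^\top z:Ez=h,\ z\in Z\}$ is feasible, where $Z$ is a box. Every optimal vertex of its linear relaxation is within $\ell_1$-distance $\mu G(\mu)$ of an optimal integer solution. Such a program can be solved, or found infeasible, in time $(\mu\Delta)^{O(\mu^2)}$ times a polynomial in the input length.*

**Fact 3** ([14]) *Every linear system that maps affinely onto the correlation polytope $\operatorname{conv}\{uu^\top:u\in\{0,1\}^N\}$ has at least $1.5^N$ inequalities.*

## 3 Modular Decision Diagrams

In this section we describe the convex hull of a single-level set

$$
S=\{z\in Z:\ Ez=h\},
$$

where $Z=\prod_{j=1}^N\{l_j,\dots,u_j\}$, $h\in\mathbb Z^\mu$, and $E\in\mathbb Z^{\mu\times N}$ has entries bounded by $\Delta$. Throughout the section,

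$$
G=G(\mu),\qquad \mathcal M=\{\delta G^9:\ \delta=1,\dots,G\}.
$$

Note that $G\ge5$. There are at most $G$ integer vectors in $[-\Delta,\Delta]^\mu$, and any $\mu$ of them have a determinant of absolute value at most $\mu!\Delta^\mu\le G$.

### 3.1 Diagram Definitions

For a positive integer $M$, let

$$
S_M=\{z\in Z:\ Ez\equiv h \pmod M\}.
$$

The *modular diagram* $\mathcal D_M$ has $N+1$ layers. The first contains only the root, labeled $0$, and the last contains only the sink, labeled $h\bmod M$. Every other layer has one node for each element of $(\mathbb Z/M\mathbb Z)^\mu$.

Let $\rho$ be a node in layer $j$, and let $\nu\in\{l_j,\dots,u_j\}$ satisfy $\min\{\nu-l_j,u_j-\nu\}<M$. An arc of value $\nu$ joins $\rho$ to the node $\rho+\nu E_j$ of the next layer, if that node exists. We write $\mathcal A_j$ for the set of arcs leaving layer $j$ and $\nu_\alpha$ for the value of arc $\alpha$. The diagram has at most $2NM^{\mu+1}$ arcs.

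Every root-sink path encodes a point of $S_M$. Every vertex $z$ of $\operatorname{conv}S_M$ is encoded, because a coordinate at distance at least $M$ from both bounds could be moved by $M$ in either direction within $S_M$. Path decomposition therefore gives

$$
\operatorname{conv}S_M=\Bigl\{z:\ z_j=\sum_{\alpha\in\mathcal A_j}\nu_\alpha f_\alpha\ \ \forall j,\ \text{ for a unit root-sink flow } f\ge0 \text{ in }\mathcal D_M\Bigr\}. \tag{2}
$$

*Example 1* Let $N$ be odd and consider $2z_1+\dots+2z_{N-1}+z_N=N$ with $z$ binary. An exact diagram must count the ones, so its width grows linearly with $N$. The diagram $\mathcal D_2$ has width at most two and forces $z_N=1$. Together with the equation itself, this already describes the convex hull. □

### 3.2 Choosing the Modulus

The next result is the core of the construction. Its items will be the unit moves available at an optimal solution.

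**Proposition 1** *Consider finitely many items, where item $i$ has an integer vector $v_i\in[-\Delta,\Delta]^\mu$ and a cost $c_i\in\mathbb R$. Write $v(J)$ and $c(J)$ for the sums over a set $J$ of items. Suppose that $c(J)\ge0$ whenever $v(J)=0$. Then there are $M\in\mathcal M$ and $\lambda\in\mathbb R^\mu$ such that*

$$
c(J)\ge\lambda^\top v(J)\qquad\text{whenever } v(J)\equiv0\pmod M .
$$

*Proof* For each unit vector and each negated unit vector, add $G^2$ items with that vector. Give each of them the cost $\sum_i|c_i|$, summed over the original items. The hypothesis still holds, and it suffices to prove the conclusion for the enlarged set.

*Step 1: prices.* Call $v_i$ the *type* of item $i$. A type is *abundant* if it has at least $G^2$ items. Mark the $G^2$ cheapest items of every abundant type, and all items of the other types. At most $G^3$ items are marked.

For an abundant type $v$, let its *price* $p_v$ be the largest cost of a marked item of that type. Every unmarked item $i$ has an abundant type and satisfies $c_i\ge p_{v_i}$.

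Let $J$ be a set of items and $v^1,\dots,v^k$ a list of abundant types, with repetitions allowed. Then

$$
|J|+k\le G^2\ \text{ and }\ v(J)+\sum_{t}v^t=0
\quad\Longrightarrow\quad c(J)+\sum_t p_{v^t}\ge0. \tag{3}
$$

Indeed, the listed types can be represented by distinct marked items outside $J$, and the hypothesis applies to the resulting set.

*Step 2: multipliers.* Let

$$
P=\{\lambda':\ v^\top\lambda'\le p_v\ \text{ for all abundant } v\}.
$$

The added items make $P$ bounded. If $P$ were empty, Farkas' lemma would give a zero-sum list of abundant types with negative total price. By Fact 1 there would be such a list of length at most $G$, contradicting (3).

For each abundant $v$, choose a maximizer of $p_v-v^\top\lambda'$ over $P$, and let $\lambda$ be the average of these at most $G$ points. Define the reduced prices $\bar p_v=p_v-v^\top\lambda$ and the reduced costs $\bar c_i=c_i-v_i^\top\lambda$. Then

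$$
\bar p_v\ge0,\qquad \max_{\lambda'\in P}\,(p_v-v^\top\lambda')\le G\bar p_v. \tag{4}
$$

Implication (3) also holds for $\bar c$ and $\bar p$, because the vectors in it sum to zero.

We claim that every abundant type can be reversed cheaply:

$$
-v \text{ is a sum of at most } G \text{ abundant types with total reduced price at most } G^2\bar p_v. \tag{5}
$$

By (4) and linear programming duality, there are rational $\xi_{v'}\ge0$, indexed by the abundant types, with

$$
v+\sum_{v'}\xi_{v'}v'=0,\qquad \bar p_v+\sum_{v'}\xi_{v'}\bar p_{v'}\le G\bar p_v.
$$

Multiply by a common denominator $L$. This gives a zero-sum list with at least $L$ copies of $v$ and reduced price at most $LG\bar p_v$. Partition it by Fact 1. At least $L/G$ parts contain $v$, and no part has negative reduced price. Hence some part containing $v$ has reduced price at most $G^2\bar p_v$. Deleting one copy of $v$ from it proves (5).

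*Step 3: the modulus.* Scan the abundant types in nondecreasing order of $\bar p_v$, keeping each type that is linearly independent of those already kept. This gives a basis $b^1,\dots,b^\mu$ of $\mathbb R^\mu$. Let $U$ be the matrix with these columns, and put $\delta=|\det U|$ and $M=\delta G^9$. Then $M\in\mathcal M$.

Fix $J$ with $v(J)=Mt$ for some $t\in\mathbb Z^\mu$. We must show that $\bar c(J)\ge0$. Call a type *heavy* if $J$ contains at least $G^7$ items of it. Heavy types are abundant. Let $\gamma$ be the largest reduced price of a heavy type, or $0$ if there is none. Let $b^1,\dots,b^k$ be the basis vectors with reduced price at most $\gamma$. By the greedy choice, they span every heavy type.

The matrix $\delta U^{-1}$ is integer. By Cramer's rule, $\|\delta U^{-1}v\|_\infty\le G$ for every type $v$. For $\ell>k$, consider

$$
M\,(\delta U^{-1}t)_\ell=\sum_{i\in J}(\delta U^{-1}v_i)_\ell .
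$$

Heavy types contribute zero to the sum, and fewer than $G^8$ items of $J$ have other types. The sum is thus a multiple of $M$ of absolute value less than $G^9\le M$, so it vanishes. Moreover, $U^{-1}v(J)=G^9\delta U^{-1}t$ is integer. Hence $v(J)$ is an integer combination of $b^1,\dots,b^k$.

*Step 4: the cost of $J$.* Append copies of $\pm b^1,\dots,\pm b^k$ to the vectors of $J$ to obtain a zero-sum list. Partition this list by Fact 1.

Consider one part, and let $J'$ be the set of items of $J$ in it. Keep each appended $b^\ell$, and replace each appended $-b^\ell$ using (5). The part now has at most $G^2$ members, and the members outside $J'$ are abundant types with total reduced price at most $G^3\gamma$. By (3),

$$
\bar c(J')\ge-G^3\gamma.
$$

At most $G^3$ parts contain a marked item of $J$. Together these parts contain at most $G^4$ items of $J$, with total reduced cost at least $-G^6\gamma$. Every other item $i\in J$ is unmarked, so $\bar c_i\ge\bar p_{v_i}\ge0$. If $\gamma=0$, we are done. Otherwise, at least $G^7-G^4$ of these other items belong to a heavy type with reduced price $\gamma$, and

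$$
\bar c(J)\ge(G^7-G^4-G^6)\gamma\ge0. \qquad\square
$$

### 3.3 The Integer Hull

**Proposition 2** *We have*

$$
\operatorname{conv}S=\{z\in\mathbb R^N:\ Ez=h\}\ \cap\bigcap_{M\in\mathcal M}\operatorname{conv}S_M. \tag{6}
$$

*Consequently, $\operatorname{conv}S$ is the projection of a linear system of size $N(\mu\Delta)^{O(\mu^2)}$.*

*Proof* The left side is contained in the right side. Let $\bar z$ belong to the right side.

Suppose first that $S\ne\varnothing$. Fix $c\in\mathbb R^N$ and let $z^*$ minimize $c^\top z$ over $S$. For each $j$, create $u_j-z_j^*$ items with vector $E_j$ and cost $c_j$, and $z_j^*-l_j$ items with vector $-E_j$ and cost $-c_j$. They represent unit increases and decreases of $z_j$. Every set of items moves $z^*$ to a point of $Z$, and every point of $Z$ is reached in this way.

By the optimality of $z^*$, Proposition 1 applies. It gives $M\in\mathcal M$ and $\lambda$ with

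$$
c^\top(z-z^*)\ge\lambda^\top(Ez-h)\qquad\forall z\in S_M.
$$

This inequality extends to $\bar z\in\operatorname{conv}S_M$. Since $E\bar z=h$, we get $c^\top\bar z\ge c^\top z^*$. As $c$ was arbitrary, $\bar z\in\operatorname{conv}S$.

Now suppose that $S=\varnothing$. Consider $Ez+t^+-t^-=h$, where $t^\pm\ge0$ are integer vectors with upper bounds large enough to make the system feasible. The point $(\bar z,0,0)$ belongs to the right side of (6) for this system. By the first case, it is a convex combination of integer solutions. These all have $t^\pm=0$, contradicting $S=\varnothing$. So both sides are empty.

The size bound follows from (2), since there are $G$ diagrams with at most $2NG^{10(\mu+1)}$ arcs each. □

Using several moduli matters for this bound. Let $p\le\Delta$ be a prime that does not divide $M$, and consider $pz=1$ with $-M\le z\le M$. Then $S$ is empty, but $S_M$ has a positive and a negative element, so $1/p\in\operatorname{conv}S_M$. A single modulus that works for all systems must therefore be divisible by every prime up to $\Delta$, which makes it $2^{\Omega(\Delta)}$.

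## 4 Convex-Hull Single-Level Reformulation

We first construct boxes that consist entirely of optimal follower solutions. A reference solution taken from such a box determines $\phi(x)$. The follower's optimality condition then defines a face of an integer hull, to which Proposition 2 applies.

### 4.1 Boxes of Optimal Responses

Give every constraint an integer slack variable, with lower bound $0$ and a nonnegative upper bound that is redundant on $X\times Y$. Merge the follower variables that have the same pair $(D_j,d_j)$ into one variable, adding their bounds. With the follower's slacks included, we obtain

$$
\phi(x)=\min\{\hat d^\top w:\ \hat Dw=b-Cx,\ w\in W\}\qquad\forall x\in X, \tag{7}
$$

where $W=\prod_{j=1}^\tau\{l_j,\dots,u_j\}$, the matrix $\hat D$ has rank $m_F$, and

$$
\tau\le\min\{n_F,\ K(2\Delta+1)^{m_F}\}+m_F. \tag{8}
$$

The *fiber* of $\beta$ is $\{w\in W:\hat Dw=\beta\}$. A point of $W$ is *efficient* if it minimizes $\hat d^\top w$ over its own fiber. In this subsection $G=G(m_F)$, and short vectors refer to $\hat D$.

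To break ties, put $e_j=(G+1)^\tau\hat d_j+(G+1)^{j-1}$. Every short $g$ satisfies

$$
0<\Bigl|\sum_j(G+1)^{j-1}g_j\Bigr|<(G+1)^\tau.
$$

Hence $e^\top g\ne0$, and $e^\top g$ has the sign of $\hat d^\top g$ whenever the latter is nonzero.

By Fact 1, a point $w$ minimizes a linear objective over its fiber if and only if no short $g$ with $w+g\in W$ decreases that objective. Two distinct minimizers would differ by a sum of short vectors of objective value zero. Thus every nonempty fiber has a unique $e$-minimizer $w(\beta)$, and this point is efficient.

A *basis* is a set $I$ of $m_F$ indices of linearly independent columns of $\hat D$. For $j\notin I$, let $g$ be the primitive integer kernel vector supported on $I\cup\{j\}$ with $g_j>0$. It is short by Fact 1. The reduced $e$-cost of $j$ is a positive multiple of $e^\top g$, so it is nonzero. Put $w^I_j=l_j$ if it is positive and $w^I_j=u_j$ otherwise.

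We call $I$ *optimal for $\beta$* if the real solution of $\hat Dw=\beta$ with $w_j=w^I_j$ for all $j\notin I$ satisfies the bounds. This solution is then an $e$-optimal vertex of the linear relaxation. By linear programming theory, an optimal basis exists whenever the relaxation is feasible.

**Proposition 3** *For every basis $I$ there is a family $\mathcal Q_I$ of $(m_F\Delta)^{O(m_F^2)}$ boxes contained in $W$ such that:*

*(a) every point of every box is efficient;*

*(b) if the fiber of $\beta$ is nonempty and $I$ is optimal for $\beta$, then some box of $\mathcal Q_I$ meets this fiber.*

*The family can be computed in time $(m_F\Delta)^{O(m_F^2)}$ times a polynomial in the input length.*

*Proof* For $w\in W$, define a box $Q(w)$ as follows. If $j\in I$ and $l_j+G\le w_j\le u_j-G$, coordinate $j$ ranges over $\{l_j+G,\dots,u_j-G\}$. Every other coordinate is fixed at $w_j$. The set of short $g$ with $w'+g\in W$ is the same for all $w'\in Q(w)$. So if $w$ is the $e$-minimizer of its fiber, then every point of $Q(w)$ is the $e$-minimizer of its own fiber.

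Enumerate the vectors

$$
\beta'=\sum_{j\notin I}\hat D_jw^I_j+\rho+\sum_{j\in I}\hat D_j\omega_j,
$$

where $\rho$ is integer with $\|\rho\|_\infty\le m_FG\Delta$, and each $\omega_j\in\{l_j,\dots,u_j\}$ is within distance $G$ of a bound. There are at most $(2m_FG\Delta+1)^{m_F}(2G+2)^{m_F}$ choices. Whenever the fiber of $\beta'$ is nonempty, compute $w(\beta')$ by Fact 2 and put $Q(w(\beta'))$ in $\mathcal Q_I$. This gives the size bound, the time bound and (a).

For (b), let $w=w(\beta)$. Fact 2 and uniqueness give $\sum_{j\notin I}|w_j-w^I_j|\le m_FG$. Let $w'$ be the coordinatewise smallest point of $Q(w)$. It agrees with $w$ outside $I$, and its coordinates in $I$ are within $G$ of a bound. Hence $\beta'=\hat Dw'$ was enumerated. Since $w(\beta')=w'$ and $Q(w')=Q(w)$, the family has a box containing $w$. □

Let $\mathcal Q$ be the union of the families $\mathcal Q_I$. There are at most $\tau^{m_F}$ bases, so (8) gives

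$$
|\mathcal Q|\le K^{m_F}(m_F\Delta)^{O(m_F^2)}. \tag{9}
$$

### 4.2 The Linear Program

For $Q\in\mathcal Q$, let $Z^Q$ be the box of vectors $z=(x,y,s_L,s_F,w)$ with $x\in X$, $y\in Y$, $w\in Q$ and slacks within their bounds. Write $Ez=h$ for the system

$$
Ax+By+s_L=a,\qquad Cx+Dy+s_F=b,\qquad Cx+\hat Dw=b. \tag{10}
$$

It has $\mu=m_L+2m_F$ rows, $N\le2(n+m)$ columns, and entries bounded by $\Delta$. Let $S^Q$ be its solution set in $Z^Q$. Let $\mathcal D^Q_M$, for $M\in\mathcal M$, be the corresponding modular diagrams, with arc layers $\mathcal A^{Q,M}_j$.

All variables in the following model are continuous, and $x^Q,y^Q,w^Q$ denote subvectors of $z^Q$.

$$
\begin{aligned}
\min\ \ & c_L^\top x+c_F^\top y &&&&\text{(11a)}\\
\text{s.t.}\ \ &(x,y)=\sum_{Q}(x^Q,y^Q),\quad \sum_Q\theta_Q=1,\quad\theta\ge0 &&&&\text{(11b)}\\
& f^{Q,M}\ge0\text{ is a root-sink flow of value }\theta_Q\text{ in }\mathcal D^Q_M &&\forall Q,M &&\text{(11c)}\\
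& z^Q_j=\sum_{\alpha\in\mathcal A_j^{Q,M}}\nu_\alpha f^{Q,M}_\alpha &&\forall Q,M,j &&\text{(11d)}\\
& Ez^Q=\theta_Qh &&\forall Q &&\text{(11e)}\\
& d^\top y^Q=\hat d^\top w^Q &&\forall Q. &&\text{(11f)}
\end{aligned}
$$

The variables $\theta_Q$ implement Balas' formulation for a union of polytopes [1].

**Theorem 1** *For every instance of problem (1), constraints (11b)–(11f) form a convex-hull reformulation of size*

$$
n\,K^{m_F}(m\Delta)^{O(m^2)}.
$$

*They do not depend on $c_L$ or $c_F$, and can be constructed in time $K^{m_F}(m\Delta)^{O(m^2)}$ times a polynomial in the input length.*

*Proof* For $z\in S^Q$, the vector $w$ is efficient and lies in the fiber of $b-Cx$, while $y$ is feasible for the follower. Therefore

$$
d^\top y\ge\phi(x)=\hat d^\top w .
$$

Let $T^Q$ be the set of points of $S^Q$ at which equality holds. Since the inequality is valid on $S^Q$,

$$
\operatorname{conv}T^Q=\operatorname{conv}S^Q\cap\{z:\ d^\top y=\hat d^\top w\}. \tag{12}
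$$

Every point of $T^Q$ projects into $\mathcal F$. Conversely, let $(x,y)\in\mathcal F$. By Proposition 3(b), some $Q\in\mathcal Q$ meets the fiber of $b-Cx$, so $(x,y)$ extends to a point of $T^Q$. Thus $\mathcal F$ is the projection of $\bigcup_QT^Q$.

Fix $Q$. If $\theta_Q=0$, acyclicity forces its flows and $z^Q$ to vanish, and this choice satisfies (11c)–(11f). If $\theta_Q>0$, then by (2), Proposition 2 and (12), there are flows satisfying (11c)–(11f) exactly when $z^Q/\theta_Q\in\operatorname{conv}T^Q$. With (11b), the projection of the model is therefore $\operatorname{conv}\mathcal F$.

The size and time bounds follow from (9) and Propositions 2 and 3, because $\mu\le2m$. □

When $m_L=0$, the map $(x,y)\mapsto(x,d^\top y)$ sends $\operatorname{conv}\mathcal F$ onto the convex hull of the graph of $\phi$. The hull studied in [18] thus has a description of the same size. Also, replacing $\mathcal M$ by any other nonempty set of moduli preserves every point of $\mathcal F$, and so gives a valid dual bound.

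## 5 Extension to the Pessimistic Setting

In the pessimistic problem, every optimal response must satisfy the leader's constraints, and the leader pays for the worst one. As in [20, model (19)], the feasible set is

$$
\mathcal F^{\mathsf P}=\{(x,y):\ x\in X,\ y\in R(x),\ \ c_F^\top y\ge c_F^\top y'\text{ and }Ax+By'\le a\ \ \forall y'\in R(x)\}.
$$

Let $r$ be the number of nonzero rows of $B$, and let

$$
K_{\mathsf P}=\max_v|\{(d_j,c_{F,j}):D_j=v\}|.
$$

We use one reference response for the objective and one for each nonzero row of $B$, in the spirit of the treatment of continuous followers in [4].

**Theorem 2** *For every instance with the data of Section 2.1, $\operatorname{conv}\mathcal F^{\mathsf P}$ is the projection of a linear system of size*

$$
n\,K_{\mathsf P}^{\,m_F}(m\Delta)^{O((r+1)^2m^2)}.
$$

*Proof* Let $q^0=c_F$, and let $q^1,\dots,q^r$ be the nonzero rows of $B$, which we list first. Choose an integer $L$ larger than $G(m_F)\|q^i\|_\infty$ and $|q^{i\top}(y-y')|$ for all $i$ and all $y,y'\in Y$. The minimizers of $Ld-q^i$ over the follower's feasible set are then the maximizers of $q^i$ over $R(x)$.

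For each $i$, form problem (7), but merge only variables with the same triple $(D_j,d_j,q^i_j)$. Denote the resulting data by $\hat D^i,\hat d^i,\hat q^i$. Apply Section 4.1 with the cost $L\hat d^i-\hat q^i$ to obtain a vector $e^i$ and families $\mathcal Q^i_I$. By the choice of $L$, a nonzero reduced $\hat d^i$-cost has the same sign as the corresponding reduced $e^i$-cost, for every basis.

*Selecting boxes.* Choose a basis $I_0$ of $\hat D^0$, and let $\lambda$ solve $\lambda^\top\hat D^0_j=\hat d^0_j$ for $j\in I_0$. Call variable $j$ of problem $i$ *tight* if $\lambda^\top\hat D^i_j=\hat d^i_j$. For each $i\ge1$, choose a basis $I_i$ of tight variables. Finally, choose $Q_i\in\mathcal Q^i_{I_i}$ for all $i$. Call the resulting tuples $(Q_0,\dots,Q_r)$ *admissible*.

There are $K_{\mathsf P}^{\,m_F}(m\Delta)^{O(m^2)}$ choices of $I_0$. For $i\ge1$, at most $(2\Delta+1)^{m_F+1}+m_F$ variables are tight, because the column of a tight variable determines $\hat d^i_j$, and $|\hat q^i_j|\le\Delta$. Hence there are $K_{\mathsf P}^{\,m_F}(m\Delta)^{O((r+1)m^2)}$ admissible tuples.

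We claim that for each $x\in X$ with $R(x)\neq\varnothing$, some admissible tuple has every $Q_i$ meeting the fiber of $\beta=b-Cx$ in problem $i$. Take $I_0$ optimal for $\beta$. Its basic solution has each non-tight variable at the bound prescribed by the sign of $\hat d^0_j-\lambda^\top\hat D^0_j$. Splitting this solution into the original variables and merging again gives a real feasible solution of problem $i$ with the same property.

Fix the non-tight variables of problem $i$ at those bounds. The remaining linear program is feasible. It has full row rank, since its columns include those of $I_0$. Let $I_i$ be an $e^i$-optimal basis of it. The $\hat d^i$-multipliers of $I_i$ equal $\lambda$, so the sign property above shows that $I_i$ is optimal for $\beta$ in the whole of problem $i$. Proposition 3(b) proves the claim.

*The formulation.* For each admissible tuple, replace (10) by the following system, with $x\in X$, $y\in Y$, $w^i\in Q_i$ and bounded slacks. Here $A_{i\cdot}$ is row $i$ of $A$.

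$$
\begin{aligned}
&Cx+Dy+s_F=b, && Cx+\hat D^iw^i=b\quad(0\le i\le r),\\
&A_{i\cdot}x+\hat q^{i\top}w^i+s_{L,i}=a_i\quad(1\le i\le r),\qquad && A_{i\cdot}x+s_{L,i}=a_i\quad(r<i\le m_L).
\end{aligned}
$$

In every integer solution, efficiency gives $\hat q^{i\top}w^i=\max\{q^{i\top}y':y'\in R(x)\}$. The second line thus says that all optimal responses satisfy the leader's constraints. Moreover,

$$
(Ld-c_F)^\top y\ge(L\hat d^0-\hat q^0)^\top w^0
$$

is valid, with equality exactly when $y$ maximizes $c_F^\top y$ over $R(x)$. By the claim, $\mathcal F^{\mathsf P}$ is the projection of the solutions attaining equality, taken over all admissible tuples.

The proof of Theorem 1 now applies, with this equality in place of (11f). Each system has at most $2(r+1)m$ rows, at most $(r+2)(n+m)$ columns, and entries bounded by $\Delta$. Since $r\le m$, the stated size follows. □

## 6 Lower Bounds

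### 6.1 Exact Diagrams

We first show that the earlier constructions cannot reach a size linear in $n$. The diagram of [20] encodes the pairs satisfying the follower's constraints, with all follower layers placed first. The paths of a value network [18] encode the leader decisions with $\phi(x)<\infty$.

**Proposition 4** *Fix an even $m$. There are families of binary instances with $K=1$ and $\Delta$ depending only on $m$ such that, for every permitted variable order:*

*(a) the exact diagram of [20] has $\Omega(n^m)$ nodes, also after its layer contractions;*

*(b) every exact value network has $\Omega(n^{m/2})$ nodes.*

*On both families, model (11) has size $O(n)$. All implied constants depend on $m$.*

*Proof* Let $s(\cdot)$ denote the vector of row sums of a binary $m\times k$ array.

(a) Let $x,y\in\{0,1\}^{m\times k}$. The follower maximizes the number of ones in $y$ subject to $s(x)+s(y)\le k\mathbf 1$. For each $\sigma\in\{0,\dots,k\}^m$, take a path with $s(y)=\sigma$ and $s(x)=k\mathbf 1-\sigma$. If the paths for $\sigma$ and $\sigma'$ meet in the layer separating $y$ from $x$, exchanging their second parts gives $\sigma\le\sigma'$ and $\sigma'\le\sigma$. This layer therefore has at least $(k+1)^m$ nodes. Both contractions of [20] retain it.

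(b) Let $m=2q$, let $k$ be even, and let $V$ be the $q\times2q$ matrix with entries $V_{\ell i}=i^{\ell-1}$. Any $q$ of its columns are independent. The follower has one variable, with a zero column. Its $m$ inequalities express $V(s(x)-\frac k2\mathbf 1)=0$.

Cut the variable order at the first point where $q$ rows of $x$ each have at least $k/2$ variables before the cut. Let $I$ be the set of these rows. Every other row has more than $k/2$ variables after the cut. Start with $k/2$ ones in each row, placed so that half of the variables on each side of the cut, up to rounding, equal one.

Let $g\in\ker V$ be integer with $\|g\|_\infty\le k/4-1$. Change row sum $i$ by $g_i$, before the cut if $i\in I$ and after the cut otherwise. This gives an encoded decision. Combining the first part for $g$ with the second part for $g'$ gives an encoded decision only if $g=g'$, because any $q$ coordinates determine a kernel vector. There are $\Omega(k^q)$ choices of $g$, and their paths cross the cut at distinct nodes.

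The last assertion is Theorem 1. □

### 6.2 Arbitrary Convex-Hull Reformulations

The next bound applies to all linear systems, whether or not they come from diagrams. Grouping the bits of a correlation polytope into blocks is an idea used for parameterized lower bounds in [10]. Here the follower's optimality enforces consistency between quadratically many pairs of blocks, using only linearly many constraints.

**Theorem 3** *Let $m\ge8$ be a multiple of $4$, let $\Delta\ge2$ and $K\ge1$ be integers, and put $H=K\Delta^{m/2}$. There is a binary instance with $m_L=0$, $m_F=m$, parameters at most $\Delta$ and $K$, and $n\le m^3H^2$, for which every convex-hull reformulation has at least*

$$
(H/16)^{m/16}
$$

*inequalities. If $K=1$, the follower's costs lie in $\{0,1,2\}$.*

*Proof* Write $m=4q$. Let $k\ge1$ be the largest integer with $4^{k+1}\le H$, and put $\kappa=2^k$ and $U=4\kappa^2\le H$.

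*The instance.* Take the complete bipartite graph with vertices $1,\dots,q$ and $1',\dots,q'$. Each vertex and each edge $t$ has binary follower variables $y_{t,1},\dots,y_{t,U}$ and a *count* $\eta_t=\sum_sy_{t,s}$. Each vertex $v$ has a leader variable $x_v\in\{0,\dots,(q+1)U\}$ and a follower constraint

$$
\eta_v+\sum_{\text{edges }t\ni v}\eta_t\ge x_v. \tag{13}
$$

We want $y_{t,s}$ to cost $2s-1$, and we use the other $2q$ constraints to achieve this with few distinct costs. Write

$$
s-1=\rho(s)+K\sum_{\ell=1}^{2q}\delta_\ell(s)\Delta^{\ell-1},\qquad0\le\rho(s)<K,\quad0\le\delta_\ell(s)<\Delta.
$$

Add follower variables $z_1,\dots,z_{2q}\in\{0,\dots,m^2U^2\}$, put $z_{2q+1}=0$, and impose

$$
z_\ell\ge\Delta z_{\ell+1}+\sum_{t,s}\delta_\ell(s)\,y_{t,s}\qquad(\ell=1,\dots,2q). \tag{14}
$$

The follower minimizes $2Kz_1+\sum_{t,s}(2\rho(s)+1)y_{t,s}$. For fixed $y$, the minimum is attained by making (14) tight, which respects the bounds. Its value is $\sum_{t,s}(2s-1)y_{t,s}$.

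Finally, replace each $x_v$ and each $z_\ell$ by a sum of binary variables, as many as its upper bound. The instance is now binary, has the stated parameters, and has at most $m^3H^2$ variables.

*A face.* Let $P$ be the projection of $\operatorname{conv}\mathcal F$ onto the variables $y_{t,s}$. Every optimal response satisfies $y_{t,1}\ge\dots\ge y_{t,U}$ and costs $\sum_t\eta_t^2$. With the conventions $y_{t,0}=1$ and $y_{t,U+1}=0$, the affine function $y_{t,s}-y_{t,s+1}$ is the indicator of $\eta_t=s$ on optimal responses. Restricting the counts to prescribed sets of values therefore defines a face of $P$.

Let $P'$ be the face on which, with $u$ and $u'$ ranging over $\{1,\dots,\kappa\}$,

- each $\eta_i$ has the form $2u$;
- each $\eta_{j'}$ has the form $2\kappa u'$;
- each $\eta_{ij'}$ has the form $2(u+\kappa u')$, where $u=u'$ is required if $i=j$.

All these values are even and lie strictly between $0$ and $U$.

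Consider an optimal response in $P'$. Changing $(\eta_{ij'},\eta_i,\eta_{j'})$ by $\pm(1,-1,-1)$ preserves (13) and changes the cost by $3\pm2(\eta_{ij'}-\eta_i-\eta_{j'})$. Optimality and parity force $\eta_{ij'}=\eta_i+\eta_{j'}$. Since $(u,u')\mapsto u+\kappa u'$ is injective, there are $u_1,\dots,u_q\in\{1,\dots,\kappa\}$ with

$$
\eta_i=2u_i,\qquad\eta_{j'}=2\kappa u_j,\qquad\eta_{ij'}=2(u_i+\kappa u_j). \tag{15}
$$

Conversely, take any counts of the form (15), and choose $x$ so that (13) is tight. Every count vector $\tilde\eta$ feasible for this $x$ satisfies

$$
\sum_t\tilde\eta_t^2-\sum_t\eta_t^2\ \ge\ 2\sum_t\eta_t(\tilde\eta_t-\eta_t)\ =\ 2\sum_v\eta_v\Bigl(\tilde\eta_v+\sum_{\text{edges }t\ni v}\tilde\eta_t-x_v\Bigr)\ \ge\ 0.
$$

So every choice of $u_1,\dots,u_q$ gives a vertex of $P'$.

*The bound.* Identify each $u_i$ with a string of $k$ bits. The product of a bit of $u_i$ and a bit of $u_j$ is a function of $\eta_{ij'}$. It is therefore an affine function of $y$ on the vertices of $P'$. Hence $P'$ maps affinely onto the correlation polytope on $qk$ bits.

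Passing to a face adds only equations. By Fact 3, every convex-hull reformulation thus has at least

$$
1.5^{qk}\ge(4^k)^{q/4}\ge(H/16)^{m/16}
$$

inequalities. □

To compare with Theorem 1, suppose that convex-hull reformulations of size $f(m)\,n^cK^{\alpha(m)}\Delta^{\beta(m)}$ always exist, for some function $f$ and constant $c$. Fix $m$ as in Theorem 3. Letting $K$ grow with $\Delta=2$ gives $\alpha(m)\ge m/16-2c$. Letting $\Delta$ grow with $K=1$ gives $\beta(m)\ge m^2/32-cm$. The same bounds hold in the pessimistic setting, because $\mathcal F^{\mathsf P}=\mathcal F$ when $m_L=0$ and $c_F=0$.

## 7 Conclusions

Modular decision diagrams turn a bounded pure-integer bilevel program into a linear program that describes the convex hull of its feasible set. When $m$, $\Delta$ and $K$ are fixed, the size is linear in the number of variables and independent of their ranges. With $K_{\mathsf P}$ in place of $K$, the same holds for pessimistic programs with linking constraints.

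In the optimistic setting, the exponents of $K$ and $\Delta$ are optimal up to constant factors. We have not determined the best constants, whether the factor $m^{O(m^2)}$ can be replaced by $2^{O(m^2)}$, or whether the dependence on $r$ in Theorem 2 is necessary. The moduli in our proof are far too large for direct computation, and the quality of the dual bounds given by a few small moduli remains to be studied.
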